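\documentclass[a4paper, 11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\ve{\varepsilon}
\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\en{\mathcal{N}}
\def\emm{\mathcal{M}}
\def\Cb{\mathcal{C}_b}
\def\Cc{\mathcal{C}_c}
\def\Co{\mathcal{C}_0}
\newcommand\ind[1]{1_{#1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Impulse control with average cost per unit time:\\ what the optimality of doing nothing reveals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inverse problem for long-run average impulse control. The uncontrolled process is Feller and converges in total variation, at an integrable rate, to an invariant measure with full support. Impulses lead to a compact set of targets, and their possibly unbounded cost obeys a strict triangle inequality. The only data are the running rewards for which it is optimal never to intervene. We prove that if the process is not uniformly ergodic and there are at least two targets, then these data determine the transition semigroup, the set of targets and the cost of every impulse that moves the state, up to a change of the unit of time. A fixed sequence of yes/no questions suffices. For a uniformly ergodic process, with at least two targets and at least one other state, there is exactly one further ambiguity: the law of state-independent resets. With a single target and a known invariant measure, the data determine the process if the cost is known, but in general not otherwise.
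\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Feller-Markov process $(X_t)$ with infinite lifetime on a locally compact separable metric space $(E,\rho)$ with at least two points. The symbols $\prob^x$ and $\ee^x$ refer to the initial state $x$. A controller may at any time move the process from its current state $x$ to a point $\xi$ of a non-empty compact set $U\subseteq E$ of \emph{targets}, which adds $c(x,\xi)$ to the payoff. The cost function $c$ is continuous, possibly unbounded, and satisfies $c\le -c_0$ for a constant $c_0>0$. An admissible strategy $V=(\tau_i,\xi_i)$ consists of stopping times $\tau_i\uparrow\infty$, possibly infinite, and of targets $\xi_i$ chosen at these times. The controlled process is constructed as in \cite[Section 1]{PS}: given the history up to the $i$-th impulse, it behaves until the next one like the uncontrolled process started at $\xi_i$. For a continuous bounded running reward $f$, put
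\begin{equation}\label{eqn:functional}
J_f(x,V)=\liminf_{T\to\infty}\frac1T\,\ee^x\Big\{\int_0^T f(X_s)ds+\sum_{i=1}^\infty\ind{\tau_i\le T}\,c(X_{\tau_i-},\xi_i)\Big\},
\qquad \lambda(f)=\sup_{x,V}J_f(x,V),
\end{equation}
where $X_{\tau_i-}$ is the state from which the $i$-th impulse is made. If $(X_t)$ is ergodic with invariant measure $\mu$, the strategy without impulses earns $\mu(f)$. This paper is about the set
\begin{equation}\label{eqn:N}
\en=\{f:\ \lambda(f)=\mu(f)\}
\end{equation}
of rewards for which doing nothing is optimal.

The maximisation of \eqref{eqn:functional} for uniformly ergodic processes goes back to Robin \cite{Robin}. Palczewski and Stettner \cite{PS} removed uniform ergodicity and allowed unbounded costs. Later work includes an approximation by stopped problems \cite{Stettner}, and solutions for L\'evy processes \cite{CS} and one-dimensional diffusions \cite{HSZ}. In this theory $\en$ is the degenerate case. In \cite{PS} the Bellman equation is solved when the optimal value exceeds $\mu(f)$, and otherwise doing nothing is shown to be optimal. We ask how much of the model can be read from the degenerate case alone. Suppose that $(X_t)$, $U$ and $c$ are all unknown, and that for each reward we are told only whether intervention pays. Can the model be recovered?

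Inverse problems of this kind have been solved with richer data. Alfonsi and Jourdain \cite{AJ} and Ekstr\"om and Hobson \cite{EH} construct a one-dimensional diffusion from perpetual option prices, and Hobson and Klimmek \cite{HK} treat other one-parameter families of stopping problems. These papers use numerical values, known payoffs and the order of the real line. Letcher et al.\ \cite{Letcher} recover the transitions of a Markov decision process from $Q$-values. Closest to our question is the work of Batra \cite{Batra} on discounted Markov decision processes, where the optimal actions at all states are known for all rewards. There, rewards that depend on the state and the action leave a continuum of transition kernels indistinguishable, and identification is obtained with rewards that depend also on the next state. In potential theory, hitting distributions determine a process up to a random time change \cite{BGM}; see \cite{GG} for the analogous question about excessive measures. We know of no earlier identification result of this type for impulse control.

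One ambiguity is unavoidable. For $a>0$, the model
\begin{equation}\label{eqn:scaling}
X'_t=X_{at},\qquad U'=U,\qquad c'=c/a
\end{equation}
has the same optimal values as the original one. Our main result, Theorem \ref{thm:main}, says that there is no other ambiguity, apart from the irrelevant numbers $c(\xi,\xi)$, when $(X_t)$ is not uniformly ergodic and $U$ has at least two points. It holds among all models that satisfy the Feller and ergodicity assumptions of \cite{PS} (slightly weakened), have an invariant measure with full support, and have a cost obeying a strict triangle inequality. It differs from the results quoted above in three respects:
\begin{itemize}
\item each reward supplies one bit, and no value, trajectory or intervention region is observed;
\item the cost, the targets and the invariant measure are recovered together with the dynamics;
\item the process may be multidimensional and may jump, and no form of its generator is assumed.
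\end{itemize}
The failure of uniform ergodicity, which is the main obstacle in the direct problem, is what makes full identification possible. Theorem \ref{thm:uniform} describes exactly what is lost in the uniformly ergodic case when $U$ has at least two points and $U\ne E$.

The proof describes $\en$ by linear inequalities indexed by the pairs $(x,\xi)$. We show that $\en$ determines these inequalities as an unlabelled family, and then restore the labels. The plan is borrowed from the extreme point proof of the Banach--Stone theorem and its versions for the diameter seminorm \cite{GM} and for Lipschitz spaces \cite{Weaver}. The passage from pairs to points is in the spirit of Whitney's theorem on graphs \cite{Whitney}. Those results do not apply here, because our test functions are unbounded potentials of an unknown process, and the gauge of $\en$ is asymmetric and may be infinite.

Section \ref{sec:prelim} collects properties of zero-potentials. Section \ref{sec:N} describes the set $\en$. Section \ref{sec:main} contains the identification theorems for two or more targets. Section \ref{sec:relax} treats a single target and shows by examples that the assumptions on $U$ and $c$ cannot be dropped.

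\section{Preliminaries}\label{sec:prelim}

We write $\Cb$, $\Co$ and $\Cc$ for the continuous functions on $E$ that are bounded, vanish at infinity, and have compact support, respectively. The three spaces coincide if $E$ is compact. The supremum norm is $\|\cdot\|$. The uncontrolled process has right-continuous paths with left limits, and its semigroup is $(P_t)$. The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $P_t\,\Co\subseteq\Co$ for $t\ge0$.
\item[(A2)] There are an invariant probability measure $\mu$, a Borel function $K$ bounded on compact sets, and an integrable function $h$ on $[0,\infty)$ such that, for all $x$ and $t$,
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t),\qquad \ee^x\{K(X_t)\}<\infty .
\]
\item[(A3)] Every non-empty open set has positive measure $\mu$.
\end{description}
Assumptions (A1) and (A2) are those of \cite{PS}, without the uniform integrability condition imposed there on $K(X_t)$. Some condition like (A3) is needed, since states that cannot be reached from $U$ may have no influence on $\en$. The standard Ornstein--Uhlenbeck process satisfies all three. By (A1), $(P_t)$ is strongly continuous on $\Co$ and preserves $\Cb$. Its generator on $\Co$ is denoted by $L$, with dense domain $D(L)$.

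\begin{remark}\label{rem:uniform}
Under (A1) and (A2) the process is uniformly ergodic, i.e., $\sup_x\|P_t(x,\cdot)-\mu\|_{TV}\to0$, if and only if $E$ is compact. If $E$ is compact, this supremum is non-increasing in $t$ and bounded by a multiple of $h(t)$. Otherwise $\|P_tg-\mu(g)\|\ge|\mu(g)|$ for all $g\in\Co$ and all $t$.
\end{remark}

The zero-potential of $f\in\Cb$ is
\[
q_f(x)=\int_0^\infty\big(P_tf(x)-\mu(f)\big)dt .
\]
By (A2), $q_f$ is continuous and $|q_f|\le C_\Gamma\|f\|$ on every compact set $\Gamma$. For fixed $x$, the map $f\mapsto q_f(x)$ is integration against a finite signed measure of total mass zero. Fubini's theorem gives
\begin{equation}\label{eqn:poisson}
q_f=\int_0^T\big(P_tf-\mu(f)\big)dt+P_Tq_f .
\end{equation}
Hence, as in \cite[Section 2]{PS}, $q_f(X_t)+\int_0^t(f(X_s)-\mu(f))ds$ is a right-continuous martingale. Since $P_Tu(x)\to\mu(u)$ as $T\to\infty$, we also have
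\begin{equation}\label{eqn:inverse}
\mu(Lu)=0,\qquad q_{-Lu}=u-\mu(u),\qquad u\in D(L).
\end{equation}
Put $D_F=\inf\{t\ge0:\ X_t\in F\}$.

\begin{lemma}\label{lem:max}
Let $F$ be a compact set with non-empty interior. Then $\ee^x\{D_F\}<\infty$ and
\begin{equation}\label{eqn:hitting}
q_f(x)=\ee^x\Big\{\int_0^{D_F}\big(f(X_s)-\mu(f)\big)ds+q_f(X_{D_F})\Big\},\qquad x\in E,\ f\in\Cb .
\end{equation}
If $f\le\mu(f)$ outside $F$, then $q_f\le\max_Fq_f$ on $E$. If $f<\mu(f)$ outside $F$, then $q_f<\max_Fq_f$ outside $F$. The symmetric statements hold for minima.
\end{lemma}
\begin{proof}
The bounded functions $q_{f,\alpha}=\int_0^\infty e^{-\alpha t}(P_tf-\mu(f))dt$ converge to $q_f$ as $\alpha\downarrow0$, uniformly on compact sets by (A2). The strong Markov property gives
\[
q_{f,\alpha}(x)=\ee^x\Big\{\int_0^{D_F}e^{-\alpha s}\big(f(X_s)-\mu(f)\big)ds+\ind{D_F<\infty}\,e^{-\alpha D_F}q_{f,\alpha}(X_{D_F})\Big\},
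\]
and $X_{D_F}\in F$ when $D_F<\infty$. Take first a non-zero $f\ge0$ supported in $F$. Then $\mu(f)\,\ee^x\{\int_0^{D_F}e^{-\alpha s}ds\}$ stays bounded as $\alpha\downarrow0$, and $\mu(f)>0$ by (A3). So $\ee^x\{D_F\}<\infty$. For general $f$, dominated convergence now yields \eqref{eqn:hitting}. The remaining claims follow from \eqref{eqn:hitting}, since $D_F>0$ when $x\notin F$.
\end{proof}

Fix a non-negative $g_0\in\Cc$ with $\mu(g_0)=1$, and let $F_0$ be its support.

\begin{lemma}\label{lem:infinity}
If $E$ is not compact, then $q_{g_0}(x)\to-\infty$ and $q_f(x)/q_{g_0}(x)\to\mu(f)$ as $x\to\infty$, for every $f\in\Cc$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:max}, a function in $\Cc$ with positive mean has a potential bounded from above. From \eqref{eqn:poisson},
\[
q_{g_0}(x)\le\int_0^TP_tg_0(x)dt-T+\sup q_{g_0}.
\]
The integral vanishes as $x\to\infty$ by (A1), and $T$ is arbitrary, so $q_{g_0}(x)\to-\infty$. For $\ve>0$ the function $f-(\mu(f)-\ve)g_0$ has mean $\ve$. Hence $q_f-(\mu(f)-\ve)q_{g_0}$ is bounded from above, which gives $\liminf_{x\to\infty}q_f(x)/q_{g_0}(x)\ge\mu(f)-\ve$. Apply the same bound to $-f$.
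\end{proof}

Potentials of compactly supported rewards are in general unbounded. The next lemma shows that they can still approximate any function in $\Co$, with an error that is controlled globally from one side.

\begin{lemma}\label{lem:approx}
Let $u\in\Co$, let $\Gamma$ be compact and let $\ve>0$. There are $f\in\Cc$ with $\mu(f)<0$ and $b\in\er$ such that
\[
q_f+b\ge u-\ve\quad\text{on }E,\qquad\qquad q_f+b\le u+\ve\quad\text{on }\Gamma .
\]
\end{lemma}
\begin{proof}
By density we may assume that $u\in D(L)$. For $\eta>0$ choose $f_1\in\Cc$ with $\|f_1+Lu\|\le\eta$. Put $f=f_1-2\eta g_0$ and $k=f+Lu$. By \eqref{eqn:inverse}, $\mu(f)=\mu(k)\le-\eta$ and $q_f+\mu(u)=u+q_k$. Outside $F_0$ we have $k\ge-\eta\ge\mu(k)$, so $q_k\ge\min_{F_0}q_k$ on $E$ by Lemma \ref{lem:max}. Since $\|k\|\le\eta(1+2\|g_0\|)$, we have $|q_k|\le\ve$ on $\Gamma\cup F_0$ for small $\eta$.
\end{proof}

Let $\emm$ be the space of finitely supported signed measures on $E$ with total mass zero. Taking for $\Gamma$ the support of $m$ in Lemma \ref{lem:approx}, we obtain
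\begin{equation}\label{eqn:injective}
m\in\emm\ \text{ and }\ m(q_f)=0\text{ for all }f\in\Cc\quad\Longrightarrow\quad m=0 .
\end{equation}

\section{Rewards for which doing nothing is optimal}\label{sec:N}

Write $d=-c\ge c_0$, and let $Mv(x)=\max_{\xi\in U}[v(\xi)-d(x,\xi)]$ be the intervention operator. The criterion below is the familiar policy improvement test, applied to the strategy without impulses. It needs a proof because neither $q_f$ nor $c$ is assumed to be bounded from below, and no integrability condition is imposed on $c$.

\begin{theorem}\label{thm:criterion}
Assume (A1)--(A3) and let $f\in\Cb$. Then $f\in\en$ if and only if $Mq_f\le q_f$ on $E$. If $f\notin\en$, doing nothing is not optimal for any initial state.
\end{theorem}
\begin{proof}
Suppose that $q_f(\xi)-d(y,\xi)>q_f(y)$ for some $y\in E$ and $\xi\in U$. Then $y\ne\xi$. Choose $\delta>0$ and a compact neighbourhood $F$ of $y$ such that $\xi\notin F$ and $q_f(\xi)-d(\cdot,\xi)\ge q_f+\delta$ on $F$. Let $V$ shift the process to $\xi$ at time $0$ and whenever it enters $F$. The resulting cycles are independent and identically distributed, with mean length $\ee^\xi\{D_F\}\in(0,\infty)$. By \eqref{eqn:hitting}, the mean payoff of a cycle is at least $\mu(f)\ee^\xi\{D_F\}+\delta$. The renewal reward theorem gives $J_f(x,V)\ge\mu(f)+\delta/\ee^\xi\{D_F\}$ for every $x$.

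Conversely, let $Mq_f\le q_f$. Take $\chi_n\in\Cc$ with $0\le\chi_n\uparrow1$, and put
\[
\ve_n=2\|f\|\,\mu(1-\chi_n),\qquad k_n=2\|f\|(1-\chi_n)-\ve_ng_0,\qquad w_n=q_f+q_{k_n}.
\]
Then $\ve_n\to0$ and $\mu(k_n)=0$. By Dini's theorem, $P_tk_n\to0$ uniformly on compact sets for each $t$. Thus (A2) and dominated convergence give $\eta_n:=2\max_{U\cup F_0}|q_{k_n}|\to0$.

We apply Lemma \ref{lem:max} twice. Since $f+k_n\ge\mu(f)$ outside a compact set, $w_n$ is bounded from below. Since $k_n\ge0$ outside $F_0$, we have $q_{k_n}\ge-\eta_n/2$ on $E$, and so $w_n(\xi)-w_n(x)\le d(x,\xi)+\eta_n$. With $\theta_n=c_0/(c_0+\eta_n)$ it follows that
\begin{equation}\label{eqn:super}
\theta_nw_n(\xi)+c(x,\xi)\le\theta_nw_n(x),\qquad x\in E,\ \xi\in U .
\end{equation}
Let $V$ be admissible. Use optional stopping for the martingale associated with $f+k_n$ between consecutive impulses, and \eqref{eqn:super} at each impulse. For all $j$ and $T$ this gives
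\[
\ee^x\Big\{\theta_n\int_0^{\tau_j\wedge T}\big(f+k_n-\mu(f)\big)(X_s)ds+\sum_{i=1}^j\ind{\tau_i\le T}\,c(X_{\tau_i-},\xi_i)\Big\}\le\theta_n\big(w_n(x)-\inf w_n\big).
\]
Let $j\to\infty$, divide by $T$ and let $T\to\infty$. As $f\le\theta_n(f+k_n)+(1-\theta_n)\|f\|+\ve_n\|g_0\|$, we obtain
\[
J_f(x,V)\le\theta_n\mu(f)+(1-\theta_n)\|f\|+\ve_n\|g_0\| .
\]
The right-hand side tends to $\mu(f)$ as $n\to\infty$.
\end{proof}

For $p=(x,\xi)\in E\times U$ define
\[
\ell_p(f)=\frac{q_f(\xi)-q_f(x)}{d(x,\xi)},\qquad\qquad \beta(f)=\sup_{p\in E\times U}\ell_p(f)\in[0,\infty].
\]
Theorem \ref{thm:criterion} states that $\en=\{\beta\le1\}$. Therefore
\begin{equation}\label{eqn:gauge}
\beta(f)=\inf\{s>0:\ f/s\in\en\}.
\end{equation}
This is the smallest factor by which the cost must be multiplied to make intervention useless. If $f\in\Cc$ has negative mean, $q_f$ is bounded from below by Lemma \ref{lem:max}. Hence
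\begin{equation}\label{eqn:finite}
\beta(f)<\infty\qquad\text{for }f\in\Cc\text{ with }\mu(f)<0 .
\end{equation}

Equip the space of all linear functionals on $\Cc$ with the topology of pointwise convergence. The map $p\mapsto\ell_p$ is continuous into this space. Let
\[
\Lambda=\{\ell_{(x,\xi)}:\ x\in E,\ \xi\in U,\ x\ne\xi\},
\]
and let $S$ be the closure of $\{\ell_p:\ p\in E\times U\}=\Lambda\cup\{0\}$. Then $\beta(f)=\sup_{\ell\in S}\ell(f)$ for $f\in\Cc$.

\begin{lemma}\label{lem:closure}
We have $S\subseteq\Lambda\cup\er\mu$. No element of $\Lambda$ is a real multiple of a probability measure.
\end{lemma}
\begin{proof}
Let a net $\ell_{p_i}$, with $p_i=(x_i,\xi_i)$, converge to $\ell$. If $(p_i)$ has a cluster point, then $\ell\in\Lambda\cup\{0\}$. Otherwise $x_i\to\infty$. Then $\ell_{p_i}(f)/\ell_{p_i}(g_0)\to\mu(f)$ by Lemma \ref{lem:infinity}, and so $\ell=\ell(g_0)\mu$. For the second claim, the elements of $\Lambda$ are finite signed measures of total mass zero, and they are non-zero by \eqref{eqn:injective}.
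\end{proof}

From now on we assume that one impulse is strictly cheaper than two:
\begin{description}
\item[(B)] $c(x,\xi)>c(x,\zeta)+c(\zeta,\xi)$ for all $x\in E$ and $\xi,\zeta\in U$.
\end{description}
The non-strict inequality is a standing assumption in \cite{PS}. It becomes strict when any positive constant is subtracted from $c$. In particular, (B) holds for constant costs and for $c(x,\xi)=-c_0-c_1\rho(x,\xi)$ with $c_1\ge0$. It allows us to find rewards that single out a given impulse.

\begin{lemma}\label{lem:peak}
Let $p_0=(x_0,\xi_0)\in E\times U$ with $x_0\ne\xi_0$, and let $O$ be a neighbourhood of $p_0$. There is $f\in\Cc$ such that $\mu(f)<0$ and $\sup_{p\notin O}\ell_p(f)<\ell_{p_0}(f)$.
\end{lemma}
\begin{proof}
Put $v(\xi)=d(x_0,\xi)-\delta\rho(\xi,\xi_0)$ for $\xi\in U$, and $v^*=\max_Uv$. By (B) and compactness of $U$, we can choose $\delta>0$ and $\eta\in(0,c_0]$ so that $v\ge Mv+\eta$ on $U$. The function $Mv$ is continuous on $E$, and $Mv+\eta\le v^*$.

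Extend $v$ to a continuous function on $E$ equal to $v^*$ outside a compact set, and replace the extension by $\max(v,Mv+\eta)$. The new function, still denoted by $v$, is unchanged on $U$, equals $v^*$ outside a compact set, and satisfies $v>Mv$ on $E$. Choose $\chi\in\Cc$ with $0\le\chi\le1$, $\chi(\xi_0)=0$ and $\{\chi=1\}=\{x_0\}$. Put $u=v-\chi\cdot(v-Mv)$. For every $(x,\xi)\in E\times U$,
\[
u(\xi)-d(x,\xi)\le v(\xi)-d(x,\xi)\le Mv(x)\le u(x).
\]
The last inequality is strict unless $x=x_0$. For $x=x_0$ the middle one is strict unless $\xi=\xi_0$. At $p_0$ all three are equalities.

Thus the continuous function $R(x,\xi)=(u(\xi)-u(x))/d(x,\xi)$ equals $1$ at $p_0$ and is smaller elsewhere. It is non-positive for $x$ outside a compact set, so $\sup_{p\notin O}R(p)<1$. Apply Lemma \ref{lem:approx} to $u-v^*$ with $\Gamma=U\cup\{x_0\}$. The resulting $f$ satisfies $\ell_p(f)\le R(p)+2\ve/c_0$ for all $p$, and $\ell_{p_0}(f)\ge1-2\ve/c_0$. It remains to take $\ve$ small.
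\end{proof}

By a \emph{model} we mean a triple $((X_t),U,c)$ as in Section \ref{sec:intro} that satisfies (A1)--(A3) and (B). We compare two models on the same space $E$, and mark all objects of the second one with a prime.

\begin{lemma}\label{lem:common}
Suppose that $\beta=\beta'$ on $\Cc$. For every $f\in\Cc$ with $\mu(f)<0$ there is $\ell\in S\cap S'$ such that $\ell(f)=\beta(f)$.
\end{lemma}
\begin{proof}
Let $g\in\Cc$. By \eqref{eqn:finite} there is $\ve_0>0$ with $\beta(f\pm\ve_0g)<\infty$. If $\ell\in S$ and $\ell(f)\ge\beta(f)-1$, then
\[
\pm\ve_0\ell(g)\le\beta(f\pm\ve_0g)-\beta(f)+1 .
\]
So the closed set $\{\ell\in S:\ \ell(f)\ge\beta(f)-1\}$ is pointwise bounded, and compact by Tychonoff's theorem. Consequently $A=\{\ell\in S:\ \ell(f)=\beta(f)\}$ is non-empty and compact. We claim that
\begin{equation}\label{eqn:derivative}
\max_{\ell\in A}\ell(g)=\lim_{\ve\downarrow0}\frac{\beta(f+\ve g)-\beta(f)}{\ve}.
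\end{equation}
The limit exists and is finite by convexity, and the inequality $\le$ is clear. For $0<\ve<\ve_0$ choose $\ell^\ve\in S$ with $\ell^\ve(f+\ve g)\ge\beta(f+\ve g)-\ve^2$. Then
\[
\ell^\ve(g)\ge\frac{\beta(f+\ve g)-\beta(f)}{\ve}-\ve,\qquad
\Big(1-\frac{\ve}{\ve_0}\Big)\ell^\ve(f)\ge\beta(f+\ve g)-\ve^2-\frac{\ve}{\ve_0}\beta(f+\ve_0g).
\]
The second bound shows that $\ell^\ve(f)\to\beta(f)$, so $(\ell^\ve)$ has a cluster point in $A$ as $\ve\downarrow0$. The first bound then proves \eqref{eqn:derivative}.

The argument used only that $S$ is closed and has support function $\beta$. It therefore applies also to $A'=\{\ell\in S':\ \ell(f)=\beta(f)\}$. By \eqref{eqn:derivative} and the Hahn--Banach theorem, $A$ and $A'$ have the same closed convex hull. This hull is pointwise bounded, hence compact, and has an extreme point by the Krein--Milman theorem. Milman's theorem \cite[Theorem 3.25]{Rudin} says that a compact set contains all extreme points of its closed convex hull when that hull is compact. So the extreme point lies in $A\cap A'$.
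\end{proof}

\begin{theorem}\label{thm:Lambda}
For two models the following are equivalent: \emph{(i)} $\en=\en'$; \emph{(ii)} $\en\cap\Cc=\en'\cap\Cc$; \emph{(iii)} $\Lambda=\Lambda'$.
\end{theorem}
\begin{proof}
Finite signed measures that agree on $\Cc$ agree on $\Cb$. Hence (iii) implies (i) by Theorem \ref{thm:criterion}, and (i) trivially implies (ii).

Assume (ii). Then $\beta=\beta'$ on $\Cc$ by \eqref{eqn:gauge}. Let $\ell_{p_0}\in\Lambda$, and let $O$ be a compact neighbourhood of $p_0$. Take $f$ from Lemma \ref{lem:peak} and $\ell\in S\cap S'$ from Lemma \ref{lem:common}. Since $\ell(f)\ge\ell_{p_0}(f)>\sup_{p\notin O}\ell_p(f)$, the functional $\ell$ is not in the closure of $\{\ell_p:\ p\notin O\}$. It therefore belongs to the compact set $\{\ell_p:\ p\in O\}$. Shrinking $O$, we find $p_n\to p_0$ with $\ell_{p_n}\in S'$. Hence $\ell_{p_0}\in S'$, and Lemma \ref{lem:closure} gives $\ell_{p_0}\in\Lambda'$. The reverse inclusion follows by symmetry.
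\end{proof}

\begin{cor}\label{cor:countable}
There is a sequence $(f_n)$ in $\Cc$, depending only on $E$, such that two models have the same set $\en$ whenever $\{n:\ f_n\in\en\}=\{n:\ f_n\in\en'\}$.
\end{cor}
\begin{proof}
Let $\Gamma_j$ be compact sets whose interiors are non-empty and increase to $E$. Let $B_j$ be the separable Banach space of continuous functions supported in $\Gamma_j$. Choose $(f_n)$ to contain a dense subset of every $B_j$. By Theorem \ref{thm:criterion}, $\en\cap B_j$ is closed and convex. If $f\in B_j$ and $\mu(f)<0$, Lemma \ref{lem:max} gives $\beta(f)\le2C_{\Gamma_j\cup U}\|f\|/c_0$. So $\en\cap B_j$ has non-empty interior in $B_j$. It is then the closure of its interior, and hence of the $f_n$ that it contains. Now use Theorem \ref{thm:Lambda}.
\end{proof}

We do not assume in general that the two models have the same invariant measure. It will be useful to know two cases in which this is easy to deduce.

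\begin{lemma}\label{lem:mu}
\emph{(a)} If $\lambda=\lambda'$ on $\Cc$, then $\mu=\mu'$ and $\en=\en'$.

\emph{(b)} If $\en=\en'$, $E$ is not compact and $c$ is bounded, then $\mu=\mu'$.
\end{lemma}
\begin{proof}
It suffices to show that one of the two measures is non-positive at every $f\in\Cc$ at which the other is negative. The two functionals are then proportional, and both are probability measures.

(a) If $\mu(f)<0$, then $\ve f\in\en$ for small $\ve>0$ by \eqref{eqn:finite}. So $\ve\mu'(f)\le\lambda'(\ve f)=\lambda(\ve f)=\ve\mu(f)<0$. Thus $\mu=\mu'$, and $\en=\en'$ follows from \eqref{eqn:N} and Theorem \ref{thm:Lambda}.

(b) If $\mu'(f)<0$, then $\beta(f)=\beta'(f)<\infty$. As $c$ is bounded, $q_f$ is bounded from below. Lemma \ref{lem:infinity} gives $\mu(f)\le0$.
\end{proof}

\section{Identification when $U$ has at least two points}\label{sec:main}

Theorem \ref{thm:Lambda} recovers the functionals $\ell_p$. It does not say which pair $p$ a given functional comes from, nor how to separate its numerator from its denominator. We settle both points using the linear relations between the functionals and the maximum principle.

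\begin{prop}\label{prop:potentials}
Assume that $U$ has at least two points and $U\ne E$. Then $\en=\en'$ if and only if there is $a>0$ such that
\begin{align}
&U'=U\quad\text{and}\quad c'(x,\xi)=c(x,\xi)/a\quad\text{for }x\ne\xi,\label{eqn:costs}\\
&q_f-aq'_f\quad\text{is a constant function for every }f\in\Cb .\label{eqn:potentials}
\end{align}
\end{prop}
\begin{proof}
Conditions \eqref{eqn:costs} and \eqref{eqn:potentials} give $\Lambda=\Lambda'$, hence $\en=\en'$. Conversely, let $\en=\en'$, so that $\Lambda=\Lambda'$ by Theorem \ref{thm:Lambda}.

\emph{Step 1: a linear map.} Call $\delta_\xi-\delta_x$ an \emph{arrow} of the first model if $\xi\in U$ and $x\ne\xi$. Arrows of the second model are defined with $U'$. The arrows of either model span $\emm$. By \eqref{eqn:injective}, the map that sends $m$ to the functional $f\mapsto m(q_f)$ is a linear bijection of $\emm$ onto the span of $\Lambda$. The same holds for the second model. Hence there is a linear bijection $\Phi$ of $\emm$ such that
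\begin{equation}\label{eqn:Phi}
m(q_f)=(\Phi m)(q'_f),\qquad m\in\emm,\ f\in\Cb .
\end{equation}
It maps the set of normalised arrows $(\delta_\xi-\delta_x)/d(x,\xi)$ onto the corresponding set of the second model. In particular, $m$ is a positive multiple of an arrow of the first model if and only if $\Phi m$ is a positive multiple of an arrow of the second.

\emph{Step 2: $\Phi$ comes from a map of $E$.} Fix distinct $z,\zeta\in U$ and write
\[
\Phi(\delta_z-\delta_\zeta)=a(\delta_{z'}-\delta_{\zeta'}),\qquad a>0 .
\]
Both $\delta_z-\delta_\zeta$ and its negative are arrows, so $z',\zeta'\in U'$. For $x\notin\{z,\zeta\}$, the measures $\Phi(\delta_z-\delta_x)$ and $\Phi(\delta_\zeta-\delta_x)$ are linearly independent and have two-point supports. Their difference is $a(\delta_{z'}-\delta_{\zeta'})$. Their supports therefore share exactly one point $x'$, the masses at $x'$ cancel, and $x'\notin\{z',\zeta'\}$. This leaves two possibilities:
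\[
\text{(I)}\quad\Phi(\delta_z-\delta_x)=a(\delta_{z'}-\delta_{x'}),\qquad\qquad
\text{(II)}\quad\Phi(\delta_z-\delta_x)=a(\delta_{x'}-\delta_{\zeta'}).
\]
In case (II), $\Phi(\delta_x-\delta_z)$ is a positive multiple of an arrow, because $\zeta'\in U'$. Hence $x\in U$. Choose $y\in E\setminus U$, which must then be of type (I). If some $x$ were of type (II), then $\delta_x-\delta_y$ would be an arrow with image
\[
\Phi(\delta_x-\delta_y)=a(\delta_{z'}+\delta_{\zeta'}-\delta_{x'}-\delta_{y'}).
\]
This measure has two positive atoms, a contradiction. So (I) holds for all $x\notin\{z,\zeta\}$.

Put $\varphi(x)=x'$ for all $x\in E$, including $z$ and $\zeta$. Then $\Phi m$ is $a$ times the image of $m$ under $\varphi$, and $\varphi$ is onto because $\Phi$ is. By \eqref{eqn:Phi},
\begin{equation}\label{eqn:phi}
q_f-a\,q'_f\circ\varphi\quad\text{is constant for every }f\in\Cb .
\end{equation}

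\emph{Step 3: $\varphi$ is continuous.} Let $x_n\to x$. By \eqref{eqn:phi}, $q'_f(\varphi(x_n))\to q'_f(\varphi(x))$ for every $f$. The points $\varphi(x_n)$ stay in a compact set: if $E$ is not compact, this follows from Lemma \ref{lem:infinity} for the second model. By \eqref{eqn:injective}, their only possible cluster point is $\varphi(x)$.

\emph{Step 4: $\varphi$ is the identity.} Fix $x\in E$. Take non-zero $f_n\ge0$ in $\Cc$ with support $F_n$ inside the ball of radius $1/n$ around $x$. By (A3) and Lemma \ref{lem:max}, each of $q_{f_n}$ and $q'_{f_n}$ attains its maximum over $E$, and does so only in $F_n$. Let $x_n$ maximise $q_{f_n}$. By \eqref{eqn:phi} and surjectivity of $\varphi$, the point $\varphi(x_n)$ maximises $q'_{f_n}$. So both $x_n$ and $\varphi(x_n)$ tend to $x$, and $\varphi(x)=x$ by continuity.

Now \eqref{eqn:phi} becomes \eqref{eqn:potentials}, and $\Phi m=am$. The two models have the same arrows, so $U=U'$. Comparing normalised arrows gives $a/d(x,\xi)=1/d'(x,\xi)$ for $x\ne\xi$, which is \eqref{eqn:costs}.
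\end{proof}

We now know the potentials, but only up to additive constants. Whether this matters depends on the type of ergodicity.

\begin{lemma}\label{lem:generators}
If \eqref{eqn:potentials} holds, then $D(L')=D(L)$ and
\begin{equation}\label{eqn:generators}
a^{-1}L'u=Lu-\mu'(Lu),\qquad u\in D(L).
\end{equation}
If, in addition, $E$ is not compact or $\mu=\mu'$, then $P'_t=P_{at}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The process $(X'_{t/a})$ has potentials $aq'_f$ and generator $a^{-1}L'$, so we may assume that $a=1$. Let $u\in D(L)$. By \eqref{eqn:inverse} and \eqref{eqn:potentials}, $q'_{-Lu}-u$ is constant. Formula \eqref{eqn:poisson} for the second model becomes
\begin{equation}\label{eqn:dynkin}
P'_tu-u=\int_0^tP'_sLu\,ds-t\mu'(Lu).
\end{equation}
If $E$ is not compact, all terms except the last vanish at infinity, and therefore $\mu'(Lu)=0$. Whether or not $E$ is compact, we can now divide \eqref{eqn:dynkin} by $t$ and let $t\downarrow0$ in $\Co$. This gives $u\in D(L')$ and \eqref{eqn:generators}. By symmetry the domains coincide. If $\mu=\mu'$, then again $\mu'(Lu)=0$. So in both of the stated cases the generators, and hence the semigroups, are equal.
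\end{proof}

\begin{theorem}\label{thm:main}
Let two models on $E$ satisfy (A1)--(A3) and (B). Assume that $(X_t)$ is not uniformly ergodic and that $U$ has at least two points. The following are equivalent:
\begin{enumerate}
\item[(i)] for every reward $f_n$ of Corollary \ref{cor:countable}, doing nothing is optimal either in both models or in neither;
\item[(ii)] $\en=\en'$;
\item[(iii)] there is $a>0$ such that $P'_t=P_{at}$ for all $t\ge0$, $U'=U$, and $c'(x,\xi)=c(x,\xi)/a$ for $x\ne\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (i) and (ii) are equivalent by Corollary \ref{cor:countable}. By Remark \ref{rem:uniform}, $E$ is not compact, so $U\ne E$. Proposition \ref{prop:potentials} and Lemma \ref{lem:generators} show that (ii) implies (iii). Conversely, (iii) gives $\mu'=\mu$ and $q_f=aq'_f$, so (ii) follows from Proposition \ref{prop:potentials}.
\end{proof}

In particular, under the assumptions of the theorem, $\en$ and the cost of one impulse with $x\ne\xi$ determine the transition probabilities exactly.

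The theorem fails for uniformly ergodic processes. Let $E$ be compact, and let the process jump at rate $1$ to an independent point whose law $\gamma$ has full support. Then $q_f=f-\gamma(f)$, so $\en$ does not depend on $\gamma$ at all. The next theorem shows that such resets are the only obstruction.

\begin{theorem}\label{thm:uniform}
Let two models on $E$ satisfy (A1)--(A3) and (B). Assume that $(X_t)$ is uniformly ergodic, that $U$ has at least two points, and that $U\ne E$. Then $\en=\en'$ if and only if there are $a>0$, $r\ge0$, probability measures $\gamma,\gamma'$ and a generator $L_0$ of a conservative Feller semigroup such that \eqref{eqn:costs} holds, $D(L)=D(L')=D(L_0)$, and
\begin{equation}\label{eqn:reset}
Lu=L_0u+r\big(\gamma(u)-u\big),\qquad a^{-1}L'u=L_0u+r\big(\gamma'(u)-u\big).
\end{equation}
\end{theorem}
\begin{proof}
By Remark \ref{rem:uniform}, $E$ is compact. In view of Proposition \ref{prop:potentials}, we have to show that \eqref{eqn:potentials} is equivalent to the existence of a representation \eqref{eqn:reset}. As before, we may take $a=1$.

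Assume \eqref{eqn:reset}. By \eqref{eqn:poisson}, $u=q_f$ belongs to $D(L)$ and $Lu=\mu(f)-f$. Hence $L'u+f$ is constant, and \eqref{eqn:inverse} for the second model gives $q'_f=u-\mu'(u)$. This is \eqref{eqn:potentials}.

Assume \eqref{eqn:potentials}. For $u\in D(L)$, formula \eqref{eqn:generators} shows that the derivative of $s\mapsto P'_{t-s}P_su$ is the constant function $\mu'(LP_su)$. Integrating over $[0,t]$ and using the density of $D(L)$, we obtain
\[
P'_t(x,\cdot)=P_t(x,\cdot)+m_t,\qquad m_t=\mu'-\mu'P_t .
\]
The signed measure $m_t$ does not depend on $x$. Its positive and negative parts $m_t^+$, $m_t^-$ have the same mass $r_t$. Since $P'_t(x,\cdot)\ge0$,
\begin{equation}\label{eqn:doeblin}
P_t(x,\cdot)\ge m_t^-\qquad\text{for all }x\in E .
\end{equation}
Writing $\osc u=\max u-\min u$, we deduce that $\osc P_tu\le(1-r_t)\osc u$ for $u\in\Cb$. Fix a non-constant $u$, and $s>0$ so small that $\osc P_su\ge\frac12\osc u$. Then $(1-r_t)^{\lfloor s/t\rfloor}\ge\frac12$ for $t<s$, so $r_t/t$ is bounded as $t\downarrow0$. Along a sequence $t_n\downarrow0$ we therefore have weak limits
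\[
m^-_{t_n}/t_n\to r\gamma,\qquad m^+_{t_n}/t_n\to r\gamma',
\]
with $r\ge0$ and probability measures $\gamma,\gamma'$. It follows that $L'u-Lu=r(\gamma'(u)-\gamma(u))$. So \eqref{eqn:reset} holds with $L_0u:=Lu-r(\gamma(u)-u)$, $u\in D(L)$.

It remains to check that $L_0$ generates a conservative Feller semigroup. If $u\in D(L)$ attains its maximum at $x$, then \eqref{eqn:doeblin} yields
\[
-Lu(x)=\lim_{n\to\infty}\frac1{t_n}\int_E\big(u(x)-u(y)\big)P_{t_n}(x,dy)\ge r\big(u(x)-\gamma(u)\big),
\]
that is, $L_0u(x)\le0$. Thus $L_0$ is densely defined and satisfies the positive maximum principle. It is a bounded perturbation of $L$, so $\alpha-L_0$ is onto for large $\alpha$. By the Hille--Yosida--Ray theorem \cite[Theorem 4.2.2]{EK}, these three properties make $L_0$ the generator of a strongly continuous positive contraction semigroup. The semigroup is conservative because $L_01=0$.
\end{proof}

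The ambiguity disappears when the optimal values themselves are known.

\begin{cor}\label{cor:values}
Let two models on $E$ satisfy (A1)--(A3) and (B), with $U\ne E$ having at least two points. If $\lambda(f)=\lambda'(f)$ for all $f\in\Cc$, then statement (iii) of Theorem \ref{thm:main} holds, whether or not $(X_t)$ is uniformly ergodic.
\end{cor}
\begin{proof}
Combine Lemma \ref{lem:mu}(a), Proposition \ref{prop:potentials} and Lemma \ref{lem:generators}.
\end{proof}

\section{Relaxation of assumptions on $U$ and $c$}\label{sec:relax}

With a single target the arrows are linearly independent, and Step 2 in the proof of Proposition \ref{prop:potentials} is not available. The labels can still be restored by a different argument if the invariant measures agree. However, the potential can no longer be separated from the cost. Note that (B) holds automatically when $U$ is a single point.

\begin{theorem}\label{thm:single}
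Let two models on $E$ satisfy (A1)--(A3) and (B). Assume that $U=\{z\}$ and $\mu=\mu'$. Then $\en=\en'$ if and only if $U'=\{z\}$ and
\begin{equation}\label{eqn:single}
\frac{q_f(x)-q_f(z)}{c(x,z)}=\frac{q'_f(x)-q'_f(z)}{c'(x,z)},\qquad x\in E,\ f\in\Cb .
\end{equation}
If this holds and $c'(x,z)=c(x,z)/a$ for some $a>0$ and all $x\ne z$, then $P'_t=P_{at}$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:criterion}, and the last statement from Lemma \ref{lem:generators}. Assume that $\en=\en'$, so that $\Lambda=\Lambda'$. By \eqref{eqn:injective} the functionals $\ell_{(x,z)}$, $x\ne z$, are linearly independent. Two distinct points of $U'$ would give two elements of $\Lambda'$ that are negative multiples of each other. Hence $U'=\{z'\}$, and there is a bijection $\psi:E\setminus\{z'\}\to E\setminus\{z\}$ with $\ell'_{(y,z')}=\ell_{(\psi(y),z)}$.

The map $\psi$ is continuous. Indeed, if $y_n\to y\ne z'$, then $\ell_{(\psi(y_n),z)}\to\ell_{(\psi(y),z)}\in\Lambda$. By the proof of Lemma \ref{lem:closure}, no subsequence of $(\psi(y_n))$ tends to infinity. By \eqref{eqn:injective}, its only possible cluster point is $\psi(y)$. We thus have, for $y\ne z'$ and $f\in\Cb$,
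\begin{equation}\label{eqn:weighted}
q'_f(y)-q'_f(z')=\kappa(y)\big(q_f(\psi(y))-q_f(z)\big),\qquad \kappa(y)=\frac{d'(y,z')}{d(\psi(y),z)},
\end{equation}
where $\kappa$ is continuous and $0<\kappa\le d'(\cdot,z')/c_0$.

Suppose that $x:=\psi(y)\ne y$ for some $y\ne z'$. Let $F$ be a compact neighbourhood of $x$ with $y\notin F$. Run the second process from $y$ until it enters $F$. Let $\nu$ be its mean occupation measure up to that time, and $\sigma$ the law of the entrance point. By Lemma \ref{lem:max}, $\nu$ is finite. Moreover, $\nu(F)=0$ and $\sigma(F)=1$.

For $u\in D(L)$ and $f=-Lu$ we have $\mu'(f)=\mu(f)=0$. So \eqref{eqn:hitting} for the second model, together with \eqref{eqn:weighted} and \eqref{eqn:inverse}, gives
\[
\nu(Lu)=\sigma(q'_f)-q'_f(y)=\int_{F\setminus\{z'\}}\kappa(w)\big(u(\psi(w))-u(z)\big)\sigma(dw)-\kappa(y)\big(u(x)-u(z)\big).
\]
The right-hand side equals $m(u)$ for a finite signed measure $m$. Since $\psi$ is injective, $\sigma(\{y\})=0$ and $x\ne z$, we have $m(\{x\})=-\kappa(y)<0$.

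On the other hand, let $g\ge0$ be continuous and supported in $F$, and put $u=t^{-1}\int_0^tP_sg\,ds\in D(L)$. Then $m(u)=\nu(P_tg-g)/t\ge0$, because $\nu(g)=0$. Letting $t\downarrow0$ gives $m(g)\ge0$. Letting $g$ decrease to $\ind{\{x\}}$ gives $m(\{x\})\ge0$, a contradiction. Hence $\psi(y)=y$ for all $y\ne z'$. This forces $z'=z$, and \eqref{eqn:weighted} becomes \eqref{eqn:single}.
\end{proof}

\begin{remark}
By Lemma \ref{lem:mu}, the hypothesis $\mu=\mu'$ holds if the optimal values agree. It also follows from $\en=\en'$ if $(X_t)$ is not uniformly ergodic and $c$ is bounded. In particular, among non-uniformly ergodic models with constant costs, $\en$ determines the model up to \eqref{eqn:scaling} for any number of targets.
\end{remark}

We close with three examples. In the first two, $E=\{0,1,2,\dots\}$, and $(X_t)$ jumps from $x$ to $x+1$ at rate $1$ and from $x\ge1$ to $x-1$ at rate $2$, so that $\mu(\{x\})=2^{-x-1}$. The second chain will be irreducible and will differ from the first in finitely many rates. For both chains the function $W(x)=2^{x/2}$ has drift $(2\sqrt2-3)W$ outside a finite set. Hence (A2) holds with $K$ a multiple of $W$ and $h$ exponential, by the drift criterion of \cite{DMT}. Assumptions (A1) and (A3) are clear. We write $L$ and $L'$ also for the rate matrices, so that $Lq_f=\mu(f)-f$ pointwise.

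\begin{example}[One target and an unknown cost]
Let $U=U'=\{0\}$ and $c\equiv-1$. In the second chain give the jumps $0\to1$ and $1\to0$ rate $\frac12$, and the jumps $2\to1$ and $2\to0$ rate $1$. Keep all other rates. Put $c'(1,0)=-2$, and $c'(x,0)=-1$ for $x\ne1$. With $k=c(\cdot,0)/c'(\cdot,0)$ one checks that
\[
L'u=L(ku)\qquad\text{whenever }u(0)=0 .
\]
In particular $\mu'=\mu$. Both $q_f-q_f(0)$ and $k\cdot(q'_f-q'_f(0))$ solve $Lv=\mu(f)-f$ with $v(0)=0$, and this recursion has only one solution. So \eqref{eqn:single} holds and $\en=\en'$. Yet the second chain can jump from $2$ to $0$ and the first cannot. Before reaching $0$, the two chains are related by a Doob transform and a time change; compare \cite{GG}.
\end{example}

\begin{example}[Non-strict triangle inequality]
Let $U=U'=\{0,1\}$ and $d(x,\xi)=\max(|x-\xi|,\frac12)$. In the second chain double both rates between $0$ and $1$. Define $d'$ in the same way as $d$, but with the state $0$ placed at the position $\frac12$. Both costs satisfy the non-strict form of (B). Theorem \ref{thm:criterion} does not use (B), and it shows that $f\in\en$ if and only if
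\[
|q_f(1)-q_f(0)|\le1\qquad\text{and}\qquad q_f(1)-q_f(x)\le x-1\quad\text{for }x\ge2 .
\]
The set $\en'$ has the same description in terms of $q'_f$, with $\frac12$ as the first bound. The change of rates preserves $\mu$, halves the increment of the potential between $0$ and $1$, and preserves its other increments. Hence $\en=\en'$. So strictness in (B) cannot be dropped from Theorem \ref{thm:main}.
\end{example}

\begin{example}[Every state is a target]
Let $E=U=U'=\mathbb{Z}/n\mathbb{Z}$ with $n\ge3$, and $c\equiv c'\equiv-1$. Let the first chain jump from $x$ to $x+1$, and the second from $x$ to $x-1$, both at rate $1$. Then $q'_f(x)+q_f(x+1)$ is constant in $x$, so $\en=\{f:\ \osc q_f\le1\}=\en'$. The invariant measures agree, but $L'$ is not a multiple of $L$. By Lemma \ref{lem:generators}, \eqref{eqn:potentials} fails for every $a$. Thus the condition $U\ne E$ cannot be dropped from Proposition \ref{prop:potentials} or Theorem \ref{thm:uniform}. We do not classify the models with $U=E$ that share the same set $\en$.
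\end{example}

\end{document}
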